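\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ls}{\log^{*}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\ws}{\vec w_{\star}}
\newcommand{\fs}{f_{\star}}
\newcommand{\Mir}{\mathsf{M}}
\newcommand{\Ext}{\mathsf{X}}

\title{Separating aleatoric from epistemic uncertainty\\ in high-dimensional linear classification:\\ a log-star minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the number of samples $n$ is proportional to the dimension, the true class probabilities cannot be learned, and the error of a classifier mixes label noise with lack of data. For Gaussian covariates, both contributions are known in closed form. We ask whether the data can tell them apart when the covariate distribution is arbitrary and unknown. We show that the minimax error of this task is $(\ls n)^{-\Theta(1)}$, where $\ls$ is the inverse of the tower function. On the positive side, we construct a consistent estimator of the joint law of the true probability and the confidence of any given classifier. It needs one label per input and no knowledge of the monotone link function. On the negative side, no estimator converges as fast as $1/\log\log\cdots\log n$, for any fixed number of logarithms, even in well-specified logistic regression. The reason is that, in dimension $n(\ls n)^{O(1)}$, no test can distinguish logistic models with almost pure-noise labels from logistic models with almost deterministic labels.
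\end{abstract}

\section{Introduction}
A classifier that reports a probability of one half may do so for two reasons. The label may be a coin flip, or the training set may have been too small to reveal it. The first kind of uncertainty is called \emph{aleatoric} and the second \emph{epistemic}. Only the second is reduced by more samples, so the distinction decides whether one should collect more data or look for better features.

Clart\'e, Loureiro, Krzakala and Zdeborov\'a \cite{clarte} gave an exact account of this distinction in a solvable model, with Gaussian covariates, probit labels and a number of samples proportional to the dimension. Their central object is the joint law of the \emph{oracle} probability and the confidences of trained classifiers. Calibration is a conditional mean of this law. They show that it hides much of the picture, since the oracle can be widely spread around that mean.

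Their formula is computed from the data-generating model. A statistician has only the data, and has no reason to believe that the covariates are Gaussian. The oracle is never observed, and in this regime it cannot be learned. This leaves two questions: a) Do the data still determine the joint law, and with it the split between the two uncertainties? b) If so, at what rate? We show that the answer to a) is yes for every covariate distribution, and that the answer to b) is a power of $1/\ls n$.

\paragraph{Main contributions --}
\begin{itemize}
\item We prove that $n$ samples from a logistic model in dimension $n(\ls n)^{O(1)}$ cannot distinguish a Bayes error close to $1/2$ from a Bayes error close to $0$ (Theorem~\ref{thm:indist}).
\item We construct a consistent estimator of the joint law of the oracle and of any classifier, for an unknown covariate distribution and an unknown monotone link (Theorem~\ref{thm:upper}). It rests on a method for predicting, from $n$ samples, what a first-order algorithm would do with infinitely many (Lemma~\ref{lem:sim}).
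\item We conclude that in the proportional regime the minimax error is $(\ls n)^{-\Theta(1)}$ for the joint law, the Bayes error, and the aleatoric and epistemic uncertainties (Theorem~\ref{thm:rate}). We do not determine the exponent.
\end{itemize}

\paragraph{Related work --}
\textbf{Measures of uncertainty:} Without a model for the labels, inference on the true class probability faces basic obstructions \cite{barber}, and second-order scoring rules do not elicit epistemic uncertainty \cite{bengs}. The spread of the oracle at fixed confidence, known as the grouping loss, can be bounded from below \cite{perez}. It can be estimated when several labels are available for each input \cite{johnson,ahdritz,ciosek}. We have one label per input and assume a single-index model instead.

\noindent\textbf{Exact asymptotics:} For Gaussian covariates, the proportional regime is well understood for the maximum likelihood estimator \cite{sur}, for the posterior \cite{barbier,saenz} and for calibration \cite{bai,clarte,lisur}. With a known link, the law of the oracle is then determined by the signal strength, which can be estimated \cite{sur,sloe,chen}. The method of \cite{chen} extends to designs with independent components and delocalised weights, where the linear predictor is still asymptotically Gaussian.

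\noindent\textbf{Estimation without learning:} The closest work is that of Kong and Valiant \cite{kong}. They estimate the Bayes error of a logistic model from $o(d)$ samples when the covariates are centred Gaussians of unknown covariance, and they suggest that results for classification may need stringent distributional assumptions. We find that such assumptions are not needed for consistency, but are needed for any rate beyond a power of $\ls n$. For discrete distributions, estimating the entropy is cheaper than learning by a logarithmic factor \cite{valiant,wu}. Tower-type bounds are familiar from graph regularity \cite{gowers} and private learning \cite{alon}. We are not aware of an earlier one for a generalised linear model. The sources of our techniques are credited in Section~\ref{sec:thms}.

\paragraph{Notation --} Bold letters are vectors in feature space, and $|\cdot|$ is the Euclidean norm or the total variation mass of a signed measure. We write $\sigma(z)=1/(1+e^{-z})$, and $W_1$ for the Wasserstein distance on $[0,1]^2$ with the $\ell_1$ metric. Let $\tow(1)=2$, $\tow(t+1)=2^{\tow(t)}$ and $\ls n=\min\{t:\tow(t)\ge n\}$. The letters $C$ and $n_0$ denote absolute constants that may change from line to line.

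\section{Setting}
\noindent\textbf{The data model --} We observe $n$ independent samples $(\vec x_i,y_i)\in\R^d\times\{-1,1\}$ from a law $P$ with
\begin{equation}
\fs(\vec x):=\P(y=1\mid \vec x)=g_\star(\ws\cdot\vec x),
\end{equation}
where $g_\star:\R\to[0,1]$ is non-decreasing and $1$-Lipschitz. The link, the weights and the law of $\vec x$ are all unknown. Let $\mathcal P(n,L)$ be the set of all such laws, in any dimension, that satisfy
\begin{equation}\label{eq:class}
\E|\vec x|^2\le1,\qquad |\ws|^2\le Ln,\qquad \E(\ws\cdot\vec x)^2\le L .
\end{equation}
For fixed $L$, these conditions keep the scaling of the proportional regime and nothing else. The model of \cite{clarte}, with $n/d=\alpha$ and noise level $\tau>0$, satisfies them with high probability for $L=2\max(1,1/\alpha)/\tau^2$. The covariates may be sparse, clustered, heavy-tailed or produced by a feature map. We write $\mathcal P_{\rm logit}(n,L)$ for the subclass with $g_\star=\sigma$ and $d\le Ln$.

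\medskip
\noindent\textbf{Considered classifiers --} We audit an arbitrary measurable classifier $\hat f:\R^d\to[0,1]$ that does not depend on the $n$ samples. A classifier trained on the same dataset is covered by holding out any fixed fraction of it, which changes $L$ by a constant factor.

\medskip
\noindent\textbf{Uncertainty and its decomposition --} Following \cite{clarte}, let $\rho$ be the law of $(\fs(\vec x),\hat f(\vec x))$ for a new sample. With $\bar y=(1+y)/2$, the Brier score splits as
\begin{equation}\label{eq:brier}
\E(\bar y-\hat f)^2=\mathcal A+\mathcal E,\qquad \mathcal A=\E\,\fs(1-\fs),\qquad \mathcal E=\E(\hat f-\fs)^2 .
\end{equation}
We call $\mathcal A$ the aleatoric and $\mathcal E$ the epistemic uncertainty. Both, as well as the Bayes error $\varepsilon_\star=\E\min(\fs,1-\fs)$, are integrals of $2$-Lipschitz functions against $\rho$.

\section{Technical theorems}\label{sec:thms}
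We begin with a tool for predicting the outcome of an algorithm that has access to the whole population. Let $\vec u$ be a random vector and $Y$ an arbitrary random variable attached to it. Call their joint law \emph{$n$-regular} if $|\vec u|\le1$ and
\begin{equation}\label{eq:reg}
\P(|\vec u\cdot\vec v|>t)\le 250\,t^{-2}\log t\qquad\text{for all } |\vec v|\le\sqrt n,\ t\ge2 .
\end{equation}
Every law on the unit ball becomes $n$-regular, with high probability, after an empirical whitening (Lemma~\ref{lem:white}).

\begin{lemma}[Simulating infinite data]\label{lem:sim}
Let $T\ge1$ and $\epsilon\in(0,1)$. For $1\le t\le T+1$, let $h_t(Y,z_1,\dots,z_{t-1})$ be a known function, bounded by $1$ and $1$-Lipschitz in each $z_s$. Define the population iterates and the final statistic by
\begin{equation}\label{eq:pop}
\vec v_t=n\,\E\big[\vec u\,h_t(Y,\vec u\cdot\vec v_1,\dots,\vec u\cdot\vec v_{t-1})\big],\qquad
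\Theta=\E\,h_{T+1}(Y,\vec u\cdot\vec v_1,\dots,\vec u\cdot\vec v_T).
\end{equation}
If $\ls n\ge C(T+\ls(1/\epsilon))$, there is an estimator $\hat\Theta$ based on $n$ samples such that $\E|\hat\Theta-\Theta|\le\epsilon$ for every $n$-regular law.
\end{lemma}

Averaging many independent runs of a sample-based algorithm would remove its noise, but there are not enough data for independent runs. We use heavily overlapping runs and extrapolate to zero overlap. This combines the Hoeffding decomposition \cite{efron} with the kind of extrapolation used for unseen species and population recovery \cite{orlitsky,moitra}. Applying the lemma to the GLM-tron iteration \cite{kakade} gives our second result.

\begin{theorem}[The joint law can be estimated]\label{thm:upper}
For all $L\ge1$ and $n\ge2$ there is an estimator $\hat\rho$, depending only on $L$ and on $(\vec x_i,y_i,\hat f(\vec x_i))_{i\le n}$, such that for every $P\in\mathcal P(n,L)$ and every $\hat f$,
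\begin{equation}
\E\,W_1(\hat\rho,\rho)\le C\Big(\frac{L}{\ls n}\Big)^{1/6}.
\end{equation}
\end{theorem}

Lemma~\ref{lem:sim} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. Each iteration costs a few exponentials, which is where $\ls n$ comes from. Our main result shows that this cost belongs to the problem.

\begin{theorem}[Noise and signal are indistinguishable]\label{thm:indist}
For every $n\ge n_0$ there are two finite families $(P^0_H)_H$ and $(P^1_H)_H$ in $\mathcal P_{\rm logit}(n,(\ls n)^C)$, in a common dimension, with the following properties as $n\to\infty$.
\begin{enumerate}
\item[(i)] The law of $\fs(\vec x)$ under $P^j_H$ does not depend on $H$. It converges to $\delta_{1/2}$ for $j=0$ and to $\frac12(\delta_0+\delta_1)$ for $j=1$.
\item[(ii)] For uniformly random $H$, the total variation distance between $\E_H(P^0_H)^{\otimes n}$ and $\E_H(P^1_H)^{\otimes n}$ tends to zero.
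\end{enumerate}
\end{theorem}

The statement is information-theoretic and places no limit on computation. The construction uses hidden non-Gaussian directions \cite{dks}, moment matching \cite{valiant,wu} and a conditional second moment bound \cite{perry}. The directions form a chain, as in lower bounds for convex optimisation \cite{nesterov} and in staircase multi-index models \cite{troiani}. There are two new ingredients. One is a chain whose consecutive coordinates look independent to all polynomials of high degree while the model remains exactly logistic. The other is an argument showing that each step along such a chain weakens the available information by one more exponential.

\begin{theorem}[Minimax rate]\label{thm:rate}
For $n\ge n_0$, $L\ge1/\log n$ and $F\in\{\mathcal A,\varepsilon_\star\}$,
\begin{equation}\label{eq:lower}
\inf_{\hat F}\ \sup_{P\in\mathcal P_{\rm logit}(n,L)}\E|\hat F-F|\ \ge\ \frac1{10}\min\Big\{1,\frac{L}{(\ls n)^{C}}\Big\}.
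\end{equation}
Consequently, for every fixed $L>0$, the minimax errors for $\rho$, $\mathcal A$, $\mathcal E$ and $\varepsilon_\star$ are all $(\ls n)^{-\Theta(1)}$, over $\mathcal P(n,L)$ and over $\mathcal P_{\rm logit}(n,L)$.
\end{theorem}

Theorems~\ref{thm:indist} and~\ref{thm:rate} are proved in Appendix~\ref{app:lower}.

\section{Results for uncertainty estimation}
\subsection{Total uncertainty versus its two parts}
The sum $\mathcal A+\mathcal E$ in \eqref{eq:brier} is estimated to accuracy $n^{-1/2}$ by a sample mean. Each summand can also be estimated consistently. However, a worst-case error $\epsilon$ is reached only when $n$ is a tower of height $\epsilon^{-\Theta(1)}$.

Since $L$ can be an arbitrarily small constant in \eqref{eq:lower}, this remains true with any fixed number of samples per dimension, however large. Homoscedastic linear regression behaves very differently: once $n\ge2d$, the residual sum of squares estimates a Gaussian noise variance at rate $n^{-1/2}$ for every design. Logistic regression has no statistic with a comparable guarantee. In particular, an ensemble, bootstrap or Bayesian decomposition of uncertainty can have a better rate only through assumptions beyond \eqref{eq:class}.

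\subsection{Estimating versus learning}
Suppose that $\E|\vec x|^2\le1$ and $|\ws|^2\le B$. Learning $\fs$ takes order $B$ samples, already for Gaussian covariates \cite{barbier}. If $\E(\ws\cdot\vec x)^2$ is bounded, Theorem~\ref{thm:upper} estimates $\rho$ consistently from $B/\sqrt{\ls B}$ samples. Estimating the uncertainty is therefore strictly easier than learning, for every covariate distribution. Conversely, Theorem~\ref{thm:indist} shows that $B/(\ls B)^C$ samples cannot distinguish pure noise from noiseless labels, even if $\E(\ws\cdot\vec x)^2\le(\ls B)^C$. The polynomial saving available for Gaussian covariates \cite{kong} thus shrinks to a power of $\ls B$.

\subsection{Where the tower comes from}
The following picture is heuristic and is not used in the proofs. In our construction, $\ws$ is proportional to a sum of $m$ hidden directions $\vec h_1,\dots,\vec h_m$. Only $\vec h_1$ is correlated with the label, and the data reveal it with a small overlap $q_1$. The coordinate along $\vec h_{t+1}$ depends strongly on the coordinate along $\vec h_t$, but their joint moments factorise up to a high degree. A statistician with overlap $q_t$ sees the latter coordinate through Gaussian noise of size $1/q_t$, which erases almost everything except moments. The next overlap therefore satisfies
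\[
q_{t+1}\lesssim\exp(-q_t^{-c})
\]
for some $c>0$. The noise level of the labels is encoded in the last coordinate, and after about $\ls n$ steps that coordinate is invisible. Gradient descent on the population sees no noise, and it crosses the chain in a number of steps polynomial in $\ls n$.

\section{Discussion}
The joint law computed in \cite{clarte} for Gaussian data is determined by the observations for every covariate distribution, but in the worst case only at a rate $(\ls n)^{-\Theta(1)}$. Our bounds concern rates. Their constants are very large, and the estimator is not meant for practice.

Three questions remain. The first is the exact exponent of $\ls n$. The second is the rate when the link is known to be probit: the upper bound applies, but our lower bound uses the additivity of logistic log-odds. The third is to find the weakest assumption that restores a usable rate. The hard instances have stretched-exponential tails, and they would become easy with unlimited unlabelled data, which reveal the hidden directions.

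\appendix
\section{Proof of the upper bound}\label{app:upper}
We write $\|\cdot\|_p$ for the $L^p$ norm over a new sample $(\vec u,Y)$, and $\|\cdot\|$ for the operator norm. Integrating \eqref{eq:reg} up to $t=\sqrt n$ and using H\"older's inequality, every $n$-regular law satisfies
\begin{equation}\label{eq:cons}
\|\vec u\cdot\vec v\|_{3/2}\le \frac{C|\vec v|}{\sqrt n},\qquad
|\E[\vec u\,\varphi]|\le\frac{C\|\varphi\|_3}{\sqrt n},\qquad
\|\E\,\vec u\vec u^\top\|\le\frac{C\log^2n}{n}
\end{equation}
for all vectors $\vec v$ and functions $\varphi(\vec u,Y)$.

\subsection{Whitening}
\begin{lemma}\label{lem:white}
Let $\vec x,\vec x_1,\dots,\vec x_n$ be i.i.d.\ in the unit ball, and let $A=I+\sum_i\vec x_i\vec x_i^\top$. With probability at least $1-n^{-1/2}\log_2n$, the conditional law of $\vec u=A^{-1/2}\vec x$ given $A$ is $n$-regular.
\end{lemma}
\begin{proof}
We use the PAC-Bayes margin argument \cite{langford,catoni}. Fix $t\in[2,\sqrt n]$. Let $p(\vec w)$ and $\hat p(\vec w)$ be the true and empirical probabilities of $|\vec x\cdot\vec w|>t$. Then $\E\exp(n(1-e^{-1})p-n\hat p)\le1$ for each $\vec w$. Put $s^2=t^2/(16\log t)$ and $Q_{\vec w}=\mathcal N(\vec w,s^2I)$. Integrate against $Q_{\vec 0}$, then apply Markov's inequality and the Donsker--Varadhan formula. Outside an event of probability $\exp(-nt^{-2}\log t)\le n^{-1/2}$, all $\vec w$ satisfy
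\[
(1-e^{-1})\,\E_{Q_{\vec w}}p\le \E_{Q_{\vec w}}\hat p+\frac{|\vec w|^2}{2s^2n}+\frac{\log t}{t^2}.
\]
Take $\vec w=A^{-1/2}\vec v$ with $|\vec v|^2\le n$, so that $|\vec w|^2+\sum_i(\vec x_i\cdot\vec w)^2\le n$. Then $\E_{Q_{\vec w}}\hat p\le4/t^2+2e^{-t^2/(8s^2)}=6/t^2$, while $\E_{Q_{\vec w}}p\ge p(\vec w)/2$ by symmetry of the Gaussian. Hence $p(\vec w)\le60\,t^{-2}\log t$. A union bound over dyadic $t$ gives \eqref{eq:reg} for $t\le\sqrt n$. For larger $t$ the probability is zero.
\end{proof}

\subsection{Networks, their products and their variance}
A \emph{network of size $S\ge3$ using $N$ samples} consists of $J\le S$ vectors and an output function of the form
\[
\vec V_l=\sum_{i\in I_l}\vec u_i\,\varphi_l(Y_i,\vec u_i\cdot\vec V_1,\dots,\vec u_i\cdot\vec V_{l-1}),\qquad
\hat\varphi(\vec u,Y)=\varphi(Y,\vec u\cdot\vec V_1,\dots,\vec u\cdot\vec V_J).
\]
The sets $I_l\subset\{1,\dots,N\}$ may be random but are independent of the data. The functions $\varphi_l$ are real and $\varphi$ may be complex. They are bounded by $S$, as are their first and second partial derivatives in the arguments other than $Y$. None of these ingredients depends on the law of the data. The \emph{mean} $\E\hat\varphi$ is the function of $(\vec u,Y)$ obtained by averaging over the data and the sets.

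\begin{lemma}[Products of means]\label{lem:prod}
Let $\hat\varphi,\hat\psi$ be networks of size $S$ using $N\le n$ samples. Let $\delta\in(0,1/4)$ and $S'=\exp(C\delta^{-2}\log^2S)$. If $n\ge S'^2$, there is a network of size $S'$ using at most $N+3\delta n$ samples whose mean is uniformly within $2/S$ of $\E\hat\varphi\cdot\E\hat\psi$.
\end{lemma}
\begin{proof}
Fix $(\vec u,Y)$. Run $\hat\varphi$ on the $N$ samples. Run $\hat\psi$, with independent index sets, on a copy in which each sample is kept with probability $\kappa$ and otherwise replaced by a fresh one. Let $a_r$ and $b_r$ be the degree-$r$ Hoeffding components of the two outputs, averaged over their index sets. The expected product is the polynomial
\[
G(\kappa)=\sum_{r\ge0}\kappa^r\,\E[a_rb_r].
\]
It satisfies $G(0)=\E\hat\varphi\cdot\E\hat\psi$, and $|G|\le S^2$ on the complex unit disc by Cauchy--Schwarz.

Take $k=\lceil3\delta^{-1}\log S\rceil$ equally spaced points $\kappa_j$ spanning $[1-2\delta,1-\delta]$, and let $B(z)=\prod_j(z-\kappa_j)/(1-\kappa_jz)$. Integrate $B(0)G(z)/(zB(z))$ over the unit circle, where $|B|=1$. The residue theorem gives
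\[
\Big|G(0)-\sum_jc_jG(\kappa_j)\Big|\le |B(0)|S^2\le\frac1S,\qquad c_j=-\frac{B(0)}{\kappa_jB'(\kappa_j)},\qquad |c_j|\le(k/\delta)^k .
\]
The corresponding linear combination of products is a network of size at most $4kS^2(k/\delta)^k\le S'$. All its terms can share one pool of $\lfloor3\delta n\rfloor$ fresh samples. If a term exhausts the pool, it keeps its remaining samples. This has probability at most $e^{-2\delta^2n}$, and changes the mean by at most $2S'e^{-2\delta^2n}\le1/S$.
\end{proof}

\begin{lemma}[Self-averaging]\label{lem:var}
Let the law be $n$-regular with $n\ge n_0$. Let $\hat\varphi$ be a real network of size $S\le\log\log\log n$, with fixed index sets in $\{1,\dots,n\}$. Then $F=\E_{\vec u,Y}\hat\varphi(\vec u,Y)$ has variance at most $n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $U$ be the matrix with rows $\vec u_i$, and put $\Lambda=S+\|U\|^2+\log^2n$. A superscript $(i)$ means that $\vec u_i$ has been replaced by $\vec 0$. Let $\Delta_l$ be the matrix with columns $\vec V_l-\vec V_l^{(i)}$. Then $\Delta_l=U^\top(B+B')$, where $B'$ is diagonal with entries bounded by $S$ and
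\[
B_{ji}=\mathbf 1\{j\in I_l\}\big[\varphi_l(Y_j,\vec u_j\cdot\vec V_{<l})-\varphi_l(Y_j,\vec u_j\cdot\vec V^{(i)}_{<l})\big].
\]
Expand around $\vec u_j\cdot\vec V_{<l}$, which does not depend on $i$. The linear part of $B$ is $\sum_{s<l}D_sU\Delta_s$, with diagonal matrices $D_s$ of norm at most $S$. The remainder is bounded entrywise by $S^2\sum_{s<l}(U\Delta_s)_{ji}^2$. The entrywise square of a matrix $M$ has row and column sums at most $\|M\|^2$, hence operator norm at most $\|M\|^2$. With $a=\max_{s<l}\|U\Delta_s\|$ we obtain
\[
\|\Delta_l\|\le\|U\|\,(S+S^2a+S^3a^2).
\]
By induction, $\|\Delta_l\|\le\Lambda^{C2^S}$ for all $l$.

The same expansion applies to the output. Writing $\Delta_s^i$ for the $i$th column,
\[
|F-F^{(i)}|\le\sum_s|\vec b_s\cdot\Delta_s^i|+S^2\sum_s\E_{\vec u}(\vec u\cdot\Delta^i_s)^2,\qquad \vec b_s=\E_{\vec u,Y}[\vec u\,\partial_s\varphi].
\]
By \eqref{eq:cons}, $|\vec b_s|\le CS/\sqrt n$ and the second sum is at most $\Lambda^{C2^S}/n$. Hence $\sum_i(F-F^{(i)})^2\le\Lambda^{C2^S}/n$. Since $F^{(i)}$ does not depend on sample $i$, the Efron--Stein inequality gives $\operatorname{Var}F\le\E\Lambda^{C2^S}/n$.

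Finally, we use the matrix Chernoff bound with intrinsic dimension \cite[Theorem 7.2.1]{tropp} in the following form. If $Z$ is a sum of independent positive semidefinite matrices of norm at most $1$, with $\operatorname{tr}\E Z\le n$ and $\|\E Z\|\le\mu$ for some $\mu\ge1$, then $\P(\|Z\|\ge t)\le4ne^{-t}$ for $t\ge e^2\mu$. So $\|U\|^2\le\log^3n$ except with probability $4ne^{-\log^3n}$, and $\|U\|^2\le n$ always. As $2^S\le\log\log n$, this gives $\E\Lambda^{C2^S}\le\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}
Call a quantity \emph{elementary in $x$} if it is at most $\exp\circ\cdots\circ\exp(x)$, with an absolute number of exponentials. Split the sample into $2T+2$ blocks of size $b=\lfloor n/(2T+2)\rfloor$. Put $\epsilon_{T+1}=\epsilon/2$ and $\epsilon_{t-1}=\epsilon_t^3/(C'T)$ for a large absolute constant $C'$. Then $1/\epsilon_1$ is elementary in $T+1/\epsilon$.

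We construct real networks $\hat\varphi_t$ of non-decreasing sizes $S_t$, using the first $2t-1$ blocks, such that
\begin{equation}\label{eq:ind}
\|\E\hat\varphi_t-h_t(Y,\vec u\cdot\vec v_{<t})\|_3\le\epsilon_t
\end{equation}
and $S_t$ is elementary in $S_{t-1}+T+1/\epsilon$. We start with $\hat\varphi_1=h_1$. Suppose that the networks with index $s<t$ have been constructed.

\medskip\noindent\emph{Step 1: nearly unbiased iterates.} Let $\hat{\vec V}_s=(n/b)\sum_i\vec u_i\hat\varphi_s(\vec u_i,Y_i)$, summed over block $2s$. That block is independent of $\hat\varphi_s$. So \eqref{eq:cons} and \eqref{eq:ind} give
\[
|\vec v_s|\le C\sqrt n,\qquad|\E\hat{\vec V}_s-\vec v_s|\le C\epsilon_s\sqrt n,\qquad \E|\hat{\vec V}_s|^2\le CTS_s^2\,n .
\]

\noindent\emph{Step 2: trigonometric approximation.} By \eqref{eq:cons}, the point $\vec u\cdot\vec v_{<t}$ lies outside $[-\Lambda,\Lambda]^{t-1}$ with probability at most $CT/\Lambda$. Extend $h_t(Y,\cdot)$ from this cube to a periodic function by reflections, and take a Fej\'er mean $p(Y,z)=\sum_\xi c_\xi(Y)e^{\mathrm i\xi\cdot z}$. It is bounded by $1$ and $1$-Lipschitz in each variable, and $|c_\xi|\le1$. With $\Lambda$, the number of terms and the frequencies all elementary in $T+1/\epsilon$, we can ensure that $\|(p-h_t)(Y,\vec u\cdot\vec v_{<t})\|_3\le\epsilon_t/3$.

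\medskip\noindent\emph{Step 3: independent runs.} Let $\bar{\vec V}_{<t}$ be the average of $k$ independent copies of $\hat{\vec V}_{<t}$. These copies appear only in the analysis. By Step 1 and \eqref{eq:cons},
\[
\|\E p(Y,\vec u\cdot\bar{\vec V}_{<t})-p(Y,\vec u\cdot\vec v_{<t})\|_3^3\le\frac{C}{\sqrt n}\sum_{s<t}\E|\bar{\vec V}_s-\vec v_s|\le CT\Big(\epsilon_{t-1}+S_{t-1}\sqrt{T/k}\Big).
\]
This is at most $(\epsilon_t/3)^3$ for a $k$ that is elementary in $S_{t-1}+T+1/\epsilon$.

\medskip\noindent\emph{Step 4: overlapping runs.} By independence,
\[
\E p(Y,\vec u\cdot\bar{\vec V}_{<t})=\sum_\xi c_\xi(Y)\,(\E\hat e_\xi)^k,\qquad \hat e_\xi=\exp\Big(\frac{\mathrm i}{k}\sum_{s<t}\xi_s\,\vec u\cdot\hat{\vec V}_s\Big).
\]
Each $\hat e_\xi$ is a network of elementary size $S$ using $2t-2$ blocks. We may enlarge $S$ so that $2k/S$ times the number of terms is at most $\epsilon_t/3$. Apply Lemma~\ref{lem:prod} $k-1$ times with $\delta=b/(3kn)$, multiplying by $\hat e_\xi$ each time. This uses one more block, shared by all $\xi$. The errors add up to at most $2k/S$, because $|\E\hat e_\xi|\le1$. Each application at most cubes $C\delta^{-1}\log(\text{size})$, so the final size is still elementary. Summing over $\xi$ with the coefficients $c_\xi(Y)$ and taking the real part gives a network satisfying \eqref{eq:ind}.

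\medskip
All the sizes are thus at most $\tow(C(T+\ls(1/\epsilon)))$. Under the hypothesis of the lemma, with a larger constant, they are at most $\log\log\log n$, so Lemmas~\ref{lem:prod} and~\ref{lem:var} apply. Let $\hat\Theta$ be the average of $\hat\varphi_{T+1}$ over the last block, further averaged over the law of the index sets. By Jensen's inequality, $\E|\hat\Theta-\Theta|\le\epsilon/2+n^{-1/4}+S_{T+1}/\sqrt b\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
At the cost of tripling $L$, we may assume that we have two independent samples of size $n$. Put $\epsilon=C'(L/\ls n)^{1/6}$ with $C'$ large, and $T=\lceil L/\epsilon^6\rceil$. We may assume $\epsilon\le1/2$, since otherwise the claim is trivial.

Let $\chi=\mathbf 1\{|\vec x|^2\le1/\epsilon\}$, so that $\P(\chi=0)\le\epsilon$. Apply Lemma~\ref{lem:white} to $\sqrt\epsilon\,\chi\vec x$ with the first sample. This defines $A$ and $\vec u$, and we set $Y=(y,\chi,\hat f(\vec x))$. The vector $\vec v_\star=A^{1/2}\ws/\sqrt\epsilon$ satisfies $z_\star:=\vec u\cdot\vec v_\star=\chi\,\ws\cdot\vec x$ and $\E|\vec v_\star|^2\le2Ln/\epsilon$. So with probability at least $1-2\epsilon$, the law of $(\vec u,Y)$ is $n$-regular and $|\vec v_\star|^2\le2Ln/\epsilon^2$. We condition on such a first sample.

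Since $\E z_\star^2\le L$, there is a fixed set $\mathcal G$ of $\exp(T^{O(1)})$ non-decreasing $1$-Lipschitz links, one of which satisfies $\|g(z_\star)-g_\star(z_\star)\|_3\le\epsilon^2/T$. Indeed, it suffices to take a uniform net on an interval of length $T^{O(1)}$. For each $g\in\mathcal G$ consider the population iteration
\[
\vec w_0=\vec 0,\qquad \vec w_{t+1}=\vec w_t+\epsilon^2\,n\,\E[\vec u(\bar y-g(\vec u\cdot\vec w_t))].
\]
Its increments, divided by $\epsilon^2$, have the form \eqref{eq:pop}. For the good link put $r_t=|\vec w_t-\vec v_\star|^2/n$. By \eqref{eq:cons}, $\sqrt{r_t}\le CT$ for $t\le T$. We have $\E[\vec u\bar y]=\E[\vec u\,g_\star(z_\star)]$ and $(g(z)-g(z'))(z-z')\ge(g(z)-g(z'))^2$. Expanding the square and using \eqref{eq:cons} again,
\[
r_{t+1}\le r_t-2\epsilon^2\|g(\vec u\cdot\vec w_t)-g(z_\star)\|_2^2+C\epsilon^2\cdot\frac{\epsilon^2}{T}\sqrt{r_t}+C\epsilon^4 .
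\]
Sum over $t<T$ and use $r_0\le2L/\epsilon^2$. It follows that one of the candidates $f_{g,t}=g(\vec u\cdot\vec w_t)$ satisfies $\E\chi(f_{g,t}-\fs)^2\le C\epsilon^2$.

Let $\mathcal T$ be an $\epsilon$-net, of size $\exp(C/\epsilon^2)$, of the $1$-Lipschitz functions on $[0,1]^2$ that vanish at the centre. For every candidate $f$ and every $\psi\in\mathcal T$, use Lemma~\ref{lem:sim} and the second sample to estimate $\frac12\E\chi(\bar y-f)^2$ and $\E\psi(f,\hat f)$. There are $Q=\exp(T^{O(1)})$ quantities, and we ask for mean error $\epsilon^3/Q$ on each. This requires $\ls n\ge CT$, which holds when $C'$ is large. With probability at least $1-\epsilon$, all errors are at most $\epsilon^2$.

Select the candidate $f$ with the smallest estimated value of $\E\chi(\bar y-f)^2$. This quantity differs from $\E\chi(f-\fs)^2$ by a constant independent of $f$. Hence $\E\chi(f-\fs)^2\le C\epsilon^2$ and $\E|f-\fs|\le C\epsilon$. Output a probability measure $\hat\rho$ on an $\epsilon$-grid that minimises the largest discrepancy with the estimates of $\E\psi(f,\hat f)$, $\psi\in\mathcal T$. By Kantorovich duality, $W_1(\hat\rho,\rho)\le C\epsilon$. The exceptional events contribute at most $6\epsilon$ to the expectation. \qed

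\section{Proof of the lower bound}\label{app:lower}
Throughout this appendix $n$ is large, and so is $\ell=\ls n$. We put $R=\ell^{28}$.

\subsection{Balanced laws with matching moments}
For $\omega$ in $\R$ or $\R^2$, let $\zeta(\omega)$ be the sum of its coordinates. For a finitely supported signed measure $\nu$, let $\Mir\nu$ be the image of $e^{-\zeta}\nu$ under $\omega\mapsto-\omega$. The map $\Mir$ is an involution. Call a probability law $\pi$ \emph{balanced} if $\Mir\pi=\pi$. This is the symmetry condition for log-likelihood ratios in coding theory \cite{ru}. It says that if $\omega\sim\pi$ and $y$ is an independent uniform sign, then the log-odds of $y$ given $y\omega$ equal $\zeta(y\omega)$. The two-point law
\[
\langle\omega\rangle=\sigma(\zeta(\omega))\,\delta_\omega+\sigma(-\zeta(\omega))\,\delta_{-\omega}
\]
is balanced and has mean $\tanh(\zeta(\omega)/2)\,\omega$.

\begin{lemma}\label{lem:gadget}
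Let $k\ge2$. In each case below there are probability laws $\pi^0,\pi^1$ with the same moments up to degree $k$. Under both, $|\omega|_\infty\le R(k+1)^4$ and $\P(|\omega|_\infty>Rj^4)\le2^{-j}$ for all integers $j\ge1$.
\begin{enumerate}
\item[(a)] On $\R$: both laws are balanced, their mean lies in $[0,300\ell^2]$, and both $\pi^0(\{0\})$ and $\pi^1(\{\pm\ell\})$ are at least $1-\ell^{-2}$.
\item[(b)] On $\R^2$ with coordinates $(a,b)$, for any given $\beta\in[0,\ell^3]$: $\pi^0$ is a product measure, $\pi^1$ is balanced, $\pi^1(\{0\})\ge1-2\ell^{-2}$, $\E b=-\beta$ and $0\le\E(a+b)\le603$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Extrapolation.} Let $\Lambda_j$ be the Lagrange basis polynomials for the nodes $j^4$, $1\le j\le k+1$. The product formulas for $\sin$ and $\sinh$ give $\prod_{i\ge1,\,i\ne j}|1-j^4/i^4|=\sinh(\pi j)/(4\pi j)$. Dropping the factors with $i>k+1$ only increases this product. So for complex $z$,
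\begin{equation}\label{eq:lagr}
|\Lambda_j(z)|=\prod_{i\le k+1,\,i\ne j}\frac{|1-z/i^4|}{|1-j^4/i^4|}\le3\cdot2^{-j}e^{2|z|}.
\end{equation}
For $\nu$ on $\R^2$, let $\Ext\nu$ put mass $\int\Lambda_i(a/R)\Lambda_j(b/R)\,d\nu$ at the grid point $(Ri^4,Rj^4)$. It has the same moments as $\nu$ up to degree $k$. For a signed measure $\Gamma$ on the grid, put $\|\Gamma\|=\max_{i,j}2^{i+j}|\Gamma_{ij}|$. We use the same notation on $\R$, with one index.

By \eqref{eq:lagr}, $\|\Ext\nu\|\le9\int e^{2|\omega|_1/R}\,d|\nu|$. Suppose moreover that $\nu$ is supported in $|\omega|_\infty\le R_0\le R/2$ and annihilates the polynomials of degree less than $q$. Apply Cauchy's estimate to $z\mapsto\Lambda_i(za/R_0)\Lambda_j(zb/R_0)$ on the unit disc, and evaluate the Taylor remainder at $z=R_0/R$. This gives
\begin{equation}\label{eq:cauchy}
\|\Ext\nu\|\le C(R_0/R)^q\,|\nu| .
\end{equation}
On the grid, $\|\Ext\Mir\Gamma\|\le9e^{2-R}\|\Gamma\|\le\|\Gamma\|/2$. So the equation $\Gamma+\Ext\Mir\Gamma=\Ext\nu$ has a solution $\Gamma_\nu$ with $\|\Gamma_\nu\|\le2\|\Ext\nu\|$. The measure $(1+\Mir)\Gamma_\nu$ is fixed by $\Mir$ and has the moments of $\nu$ up to degree $k$.

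Let $\tau$ be the probability law with mass proportional to $2^{-j}$ at $Rj^4$, $j\le k+1$. Its masses lie between $2^{-j}$ and $2^{1-j}$, and its mean $\bar\tau$ is at most $300R$.

\medskip\noindent\emph{Case (a).} Let $p=\ell^2/R$, let $\tilde\tau$ be the normalisation of $(1+\Mir)\tau$, and let $\nu=(1-p)(\delta_0-\langle\ell\rangle)$. Put
\[
\pi^0=(1-p)\delta_0+p\tilde\tau,\qquad\pi^1=(1-p)\langle\ell\rangle+p\tilde\tau+(1+\Mir)\Gamma_\nu .
\]
By \eqref{eq:cauchy} with $q=1$, $\|\Gamma_\nu\|\le C\ell/R\le p/2$. Hence $\pi^1$ is non-negative. Its moments, including the total mass, are those of $\pi^0$. The mean is $p$ times that of $\tilde\tau$, and the tails are at most $8p\,2^{-j}$.

\medskip\noindent\emph{Case (b).} Let $p=1/R$, $R_0=\ell^9$, $\eta=\ell^{-2}$ and $\bar\beta=(\beta+p\bar\tau)/(1-p)$. We first build a balanced law with uncorrelated coordinates. For $\eta'\in[0,1/R_0]$ put
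\[
\bar\pi=(1-\eta-\eta')\,\delta_0+\eta\,\langle(B+1,-B)\rangle+\eta'\langle(R_0,R_0)\rangle,\qquad
B=\frac{\bar\beta+\eta'R_0\tanh R_0}{\eta\tanh(1/2)}\le C\ell^5 .
\]
Under $\bar\pi$ we have $\E b=-\bar\beta$ and $0\le\E(a+b)\le3$. At $\eta'=0$ the covariance of $a$ and $b$ is non-positive. At $\eta'=1/R_0$ it is at least $\E ab=R_0-\eta B(B+1)>0$. Choose $\eta'$ so that it vanishes. Then $\bar\pi$ and the product $\bar\pi_a\otimes\bar\pi_b$ of its marginals have the same moments up to degree $2$. Define
\[
\pi^0=\big((1-p)\bar\pi_a+p\tau\big)\otimes\big((1-p)\bar\pi_b+p\tau\big)=:(1-p)^2\,\bar\pi_a\otimes\bar\pi_b+\Psi .
\]
We have $\Psi\ge p^2\tau\otimes\tau$, and $\zeta(\omega)\ge|\omega|_1/2\ge R/2$ on the support of $\Psi$. Put
\[
\nu=(1-p)^2(\bar\pi_a\otimes\bar\pi_b-\bar\pi)-\Mir\Psi,\qquad \pi^1=(1-p)^2\bar\pi+(1+\Mir)(\Psi+\Gamma_\nu).
\]
By \eqref{eq:cauchy} with $q=3$, $\|\Gamma_\nu\|\le C(R_0/R)^3+Ce^{-R/2}\le p^2$. So $0\le\Psi+\Gamma_\nu\le2\Psi$. Thus $\pi^1$ is non-negative, is fixed by $\Mir$, and has the moments of $\pi^0$ up to degree $k$. The means are read off $\pi^0$. The mass at the origin is at least $(1-p)^2(1-\eta-\eta')$, and the tails are at most $16p\,2^{-j}$.
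\end{proof}

\subsection{The two families}
Define the degrees and the length of the chain by
\[
k_1=\ell^{600},\qquad k_{t+1}=\lfloor\exp(k_t^{1/30})\rfloor,\qquad m=\min\{t:k_t\ge\log^2n\}.
\]
The numbers $x_t=k_t^{1/60}$ satisfy $x_{t+1}\ge2^{x_t}$, so $2\le m\le\ell$. We will use two facts repeatedly: $k_{t+1}$ exceeds any fixed power of $k_t$, and $k_m\le\exp((\log n)^{1/15})=n^{o(1)}$.

Put $\lambda=1/\ell$. Let $\pi_m^0,\pi_m^1$ be the laws of Lemma~\ref{lem:gadget}(a) with degree $k_m$, for a variable $a_m$. For $t=m-1,\dots,1$, let $\pi^0_t,\pi^1_t$ be the laws of Lemma~\ref{lem:gadget}(b) with degree $k_t$ and $\beta=\E a_{t+1}+\lambda^2/2$, for a pair $(a_t,b_t)$. This is allowed, because $0\le\beta\le300\ell^2+604\ell$ at every step.

For $\theta\in[0,1]^m$, draw these $m$ latent variables independently from the laws $(1-\theta_t)\pi^0_t+\theta_t\pi^1_t$, and put $b_0=0$. Let $D=k_1^{22}n$, and let $H=(\vec h_1,\dots,\vec h_m)$ with $\vec h_t\in\{\pm D^{-1/2}\}^D$. A sample consists of $m$ blocks,
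\begin{equation}\label{eq:model}
\tilde{\vec x}=(s_t\vec h_t+\vec g_t)_{t\le m},\qquad s_t=\frac\lambda2+\frac{a_t+b_{t-1}}\lambda,\qquad \vec g_t\sim\mathcal N(\vec 0,I_D),
\end{equation}
with independent noise vectors. By the choice of $\beta$, $\E s_t=0$ for all $t\ge2$ and all $\theta$.

For $j\in\{0,1\}$ take $\theta=(1,\dots,1,j)$, draw an independent uniform sign $y$, and set $\vec x=y\tilde{\vec x}$. All the latent laws are then balanced. Given $y$, the signed latent variables and the vectors $y(\lambda\vec h_t/2+\vec g_t)$ are independent, so their log-odds add up. The total is
\begin{equation}\label{eq:odds}
y\Big[\sum_{t<m}(a_t+b_t)+a_m+\sum_{t\le m}\Big(\frac{\lambda^2}2+\lambda\,\vec h_t\cdot\vec g_t\Big)\Big]=\ws\cdot\vec x,\qquad\ws=\lambda(\vec h_1,\dots,\vec h_m).
\end{equation}
This is a function of $\vec x$, so $\P(y=1\mid\vec x)=\sigma(\ws\cdot\vec x)$ exactly.

We have $|\ws|\le1$, $\E|\vec x|^2\le2mD$ and $\E(\ws\cdot\vec x)^2\le\ell^C$. Divide $\vec x$ by $\sqrt{2mD}$ and multiply $\ws$ by the same factor. The resulting law $P^j_H$ belongs to $\mathcal P_{\rm logit}(n,\ell^C)$.

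The law of \eqref{eq:odds} is symmetric and does not depend on $H$. The first sum vanishes with probability at least $1-2/\ell$, and the last sum tends to zero in probability. With probability tending to one, $a_m=0$ if $j=0$ and $|a_m|=\ell$ if $j=1$. This proves Theorem~\ref{thm:indist}(i).

For (ii), the labels are independent of the vectors $\tilde{\vec x}_i=y_i\vec x_i$, so it suffices to compare samples from \eqref{eq:model}. From now on, $\P_\theta$ denotes the law of a uniform $H$ together with $N\le n$ such samples and their latent variables. An \emph{estimator} is a possibly randomised function of the samples with values in the unit sphere of $\R^D$.

\subsection{Typical latent variables and the cut chain}
Let $\xi_t\in\R^m$ be the contribution of the $t$th latent variable to $s=(s_1,\dots,s_m)$. It has entries $a_t/\lambda$ and $b_t/\lambda$ in positions $t$ and $t+1$, with only the first when $t=m$. By Lemma~\ref{lem:gadget},
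\begin{equation}\label{eq:xi}
|\xi_t|\le k_t^5,\qquad\P(|\xi_t|>k_1^{1/20}j^4)\le2^{-j},\qquad|s|^2\le1+4\sum_t|\xi_t|^2 .
\end{equation}
In particular $\E|\xi_t|^4\le Ck_1^{1/5}$ and $\E|s|^4\le k_1$. Put $r_t=\lceil nk_{t+1}^{-50}\rceil$ for $t<m$, and $r_m=1$. With $i$ indexing the samples, let $G_u$ be the event that
\[
\sum_i|\xi_{u,i}|^4\le n\sqrt{k_1}\qquad\text{and}\qquad\sum_i|\xi_{u,i}|^2\,\mathbf 1\{|\xi_{u,i}|^2>\sqrt{k_t}\}\le r_t\quad\text{for all }t<u .
\]
We write $G_{\ge t}$ and $G_{>t}$ for the corresponding intersections. These events are preserved when samples are removed.

Each of the sums has expectation at most half its threshold. For the second, take $j=\lfloor k_t^{1/20}\rfloor$ in \eqref{eq:xi} and use Cauchy--Schwarz, which bounds the expectation by $n\exp(-k_t^{1/20}/4)$. The summands are at most $k_u^{20}$ and $k_u^{10}$ respectively, and $r_t\ge nk_u^{-50}$. Hoeffding's inequality therefore gives
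\begin{equation}\label{eq:good}
\P_\theta(G_u^c)\le m\exp(-nk_u^{-120}/2)\le\exp(-nk_u^{-130}).
\end{equation}

We will also use a consequence of Cauchy--Schwarz. If $\mu,\mu'$ are Gaussian laws with identity covariance whose means are at distance at most $a$, then
\begin{equation}\label{eq:shift}
\mu'(E)\le\big(e^{a^2}\mu(E)\big)^{1/2}\quad\text{for every event }E.
\end{equation}
We apply it conditionally on $H$ and the latent variables, and then average with Jensen's inequality.

Setting $\theta_t=0$ cuts the chain after block $t$. The next lemma shows that the directions beyond the cut are hidden.

\begin{lemma}\label{lem:cut}
Let $t<u\le m$, $\theta_t=0$ and $\delta\in(0,1)$. Every estimator $\hat{\vec h}$ satisfies
\[
\P_\theta(|\hat{\vec h}\cdot\vec h_u|>\delta,\ G_{\ge t})\le2^m\delta^{-2}\exp(-D\delta^4/64).
\]
\end{lemma}
\begin{proof}
Since $\pi_t^0$ is a product, the blocks up to $t$ are independent of the later blocks and of their directions and amplitudes. We treat them as part of the randomisation, and restrict $s$ and $H$ to indices greater than $t$. Then $\E s=0$. Writing $s^i$ for the amplitudes of sample $i$, the event $G_{\ge t}$ implies $G'=\{\sum_i|s^i|^4\le k_1n\}$.

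Let $L_H$ be the density of the data given $H$, restricted to $G'$, with respect to pure Gaussian noise. Let $\E_0$ be the expectation under pure noise. For two values $H,H'$ with overlaps $q_v=\vec h_v\cdot\vec h_v'$, and independent copies $\tilde s^i$ of the amplitudes,
\[
\E_0L_HL_{H'}=\E\Big[\mathbf 1_{G'}(s)\mathbf 1_{G'}(\tilde s)\exp\sum_iU_i\Big],\qquad U_i=\sum_vq_vs^i_v\tilde s^i_v .
\]
The $U_i$ are independent and centred. A centred variable satisfies $\E\exp(U-U^2/2-\E U^2/2)\le1$: apply Jensen's inequality to the difference with an independent copy, and use $\cosh x\le e^{x^2/2}$. Since $U_i^2\le|q|^2|s^i|^2|\tilde s^i|^2$, both $\sum_i\E U_i^2$ and, on the two events, $\sum_iU_i^2$ are at most $k_1n|q|^2$. Hence
\[
\E_0L_HL_{H'}\le\exp(k_1n|q|^2)\le\exp(D|q|^2/8).
\]

Fix the data and $\hat{\vec h}$. Let $\nu$ be the measure $L_H\mathbf 1\{|\hat{\vec h}\cdot\vec h_u|>\delta\}\,dH$, where $dH$ is the uniform law. The probability in the lemma is at most $\E_0|\nu|$. We have $\iint q_u^2\,d\nu\,d\nu=\|\int\vec h_u\vec h_u^\top d\nu\|_F^2\ge\delta^4|\nu|^2$. So $\nu\otimes\nu$ gives mass at least $\delta^4|\nu|^2/2$ to $\{|q_u|\ge\delta^2/2\}$, and
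\[
(\E_0|\nu|)^2\le2\delta^{-4}\,\E_{H,H'}\big[e^{D|q|^2/8}\mathbf 1\{|q_u|\ge\delta^2/2\}\big]\le2\delta^{-4}e^{-D\delta^4/32}\,\E e^{D|q|^2/4}.
\]
The $q_v$ are independent averages of $D$ signs, so the last expectation is at most $2^{m/2}$.
\end{proof}

\subsection{One exponential per step}
We prove the following statement by induction on $t\le m$.
\begin{quote}
$(\mathrm H_t)$\quad For all $\theta$, all $N\le n$, all $u\ge t$ and every estimator $\hat{\vec h}$,
\[
\P_\theta\big(|\hat{\vec h}\cdot\vec h_u|>k_t^{-10},\ G_{\ge t}\big)\le\exp(-nk_t^{-130}).
\]
\end{quote}
On $G_{\ge1}$ we have $\sum_i|s^i|^2\le k_1n$. Under pure noise, the overlap exceeds $k_1^{-10}$ with probability at most $2\exp(-Dk_1^{-20}/2)=2\exp(-k_1^2n/2)$. So \eqref{eq:shift} gives $(\mathrm H_1)$.

For the inductive step we compare the chain with the cut chain by a Taylor expansion in $\theta_t$. This comparison only applies to observable events. We therefore add a weak observation with which an estimate of $\vec h_u$ can be checked:
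\[
\vec z=\sqrt\gamma\,\vec h_u+\vec g,\qquad\vec g\sim\mathcal N(\vec 0,I_D),\qquad\gamma=nk_t^{-130}/2 .
\]
For $S\subset\{1,\dots,N\}$, let $M_{\theta,S}$ be the signed measure on the samples and $\vec z$ obtained as follows. Give $\xi_{t,i}$ the signed law $\Delta$ induced by $\pi^1_t-\pi^0_t$ for $i\in S$, keep all other laws, and restrict to $G_{>t}$. This event does not involve $\xi_t$. Differentiating the product measure gives
\begin{equation}\label{eq:der}
\frac1{j!}\,\partial^j_{\theta_t}M_{\theta,\emptyset}=\sum_{|S|=j}M_{\theta,S}.
\end{equation}

\begin{lemma}[Cancellation]\label{lem:cancel}
Assume $(\mathrm H_t)$. If $|S|=r_t$, then $|M_{\theta,S}|\le2\exp(-r_tk_t/4)$ for all $\theta$ and $u$.
\end{lemma}
\begin{proof}
Write $k=k_t$ and $r=r_t$. By the triangle inequality we may fix the values $\xi_{v,i}$ for $v\ne t$ and $i\in S$, and we may assume that they are compatible with $G_{>t}$. This fixes $e_i=s^i-\xi_{t,i}$. For $v<t$ we have $|\xi_{v,i}|^2\le k_{t-1}^{10}\le\sqrt k$. For $v>t$, the event $G_v$ gives $\sum_{i\in S}|\xi_{v,i}|^2\le2r\sqrt k$. Hence
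\begin{equation}\label{eq:energy}
\sum_{i\in S}|e_i|^2\le r+8mr\sqrt k\le rk/10 .
\end{equation}

\emph{One sample.} Given $H$, let $d_i(\cdot|H)$ be the signed density of sample $i\in S$ with respect to pure noise. With $Q=\operatorname{diag}(q_1,\dots,q_m)$,
\[
K_i(q):=\E_0\,d_i(\cdot|H)\,d_i(\cdot|H')=\iint\exp\big((e_i+\xi)^\top Q(e_i+\xi')\big)\,\Delta(d\xi)\,\Delta(d\xi').
\]
We always have $|K_i|\le4\exp(2|e_i|^2+2k^{10})$. Call $q$ \emph{small} if $|q_t|$ and, when $t<m$, $|q_{t+1}|$ are at most $k^{-10}$. For small $q$, \eqref{eq:xi} gives
\[
|\xi^\top Q(e_i+\xi')|\le1+|e_i|,\qquad|e_i^\top Q(e_i+\xi')|\le|e_i|^2+|e_i| .
\]
The measure $\Delta$ annihilates polynomials of degree at most $k$, and $\sum_{j>k}x^j/j!\le\exp(3x-k)$ for $x\ge0$. Integrating over $\xi$ first, we get $|K_i|\le\exp(-k+2|e_i|^2+10)$. With \eqref{eq:energy},
\begin{equation}\label{eq:kernel}
\prod_{i\in S}|K_i(q)|\le e^{-rk/2}+e^{3rk^{10}}\,\mathbf 1\{q\text{ not small}\}.
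\end{equation}

\emph{All samples.} Let $O$ consist of $\vec z$ and the samples outside $S$. Let $W(O|H)\ge0$ be its density, restricted to $G_{>t}$, and put $\bar W(O)=\E_HW(O|H)$, so that $\int\bar W\le1$. The signed measure has density $\E_H[W(O|H)\prod_{i\in S}d_i(\cdot|H)]$. Apply Cauchy--Schwarz in the samples of $S$, then \eqref{eq:kernel}, then Cauchy--Schwarz in $O$. The total variation mass is at most
\[
\int\Big(\E_{H,H'}\Big[W(O|H)W(O|H')\prod_{i\in S}K_i(q)\Big]\Big)^{1/2}dO\le e^{-rk/4}+e^{3rk^{10}/2}\sqrt{p_{\rm bad}},
\]
where
\[
p_{\rm bad}=\int\E_{H,H'}\Big[W(O|H)\,\frac{W(O|H')}{\bar W(O)}\,\mathbf 1\{q\text{ not small}\}\Big]dO .
\]
Draw $H'$ from $O$ with weights $W(O|H')/\bar W(O)$. Then $p_{\rm bad}$ is at most the probability that $H'$ has an overlap with the true $H$ that is not small, and that the $N-r$ samples outside $S$ satisfy $G_{>t}$. If $\vec z$ were pure noise, $\vec h'_t$ and $\vec h'_{t+1}$ would be estimators based on these samples. This probability would then be at most $3e^{-2\gamma}$, by $(\mathrm H_t)$ and \eqref{eq:good}. So \eqref{eq:shift} gives $p_{\rm bad}\le(3e^{-\gamma})^{1/2}$. Finally $rk^{10}=o(\gamma)$, both for $t<m$ and for $t=m$. The second term is therefore at most $e^{-rk/4}$.
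\end{proof}

\begin{lemma}
For $t<m$, $(\mathrm H_t)$ implies $(\mathrm H_{t+1})$.
\end{lemma}
\begin{proof}
Write $k=k_t$, $r=r_t$ and $\delta=k_{t+1}^{-10}$. Fix $\theta$, $N$, $u>t$ and an estimator $\hat{\vec h}$, which does not use $\vec z$. Consider the observable event $E=\{|\hat{\vec h}\cdot\vec z|>\sqrt\gamma\,\delta\}$. Let $F(\vartheta)$ be the probability of $E\cap G_{>t}$ when $\theta_t$ is replaced by $\vartheta$. Since $\hat{\vec h}\cdot\vec g$ is an independent standard Gaussian,
\[
\P_\theta(|\hat{\vec h}\cdot\vec h_u|>\delta,\ G_{>t})\le2F(\theta_t).
\]
For the cut chain, Lemma~\ref{lem:cut} with $\delta/2$ and \eqref{eq:good} give
\[
F(0)\le2e^{-\gamma\delta^2/8}+e^{-2\gamma}+2^{m+2}\delta^{-2}e^{-D\delta^4/1024}\le\exp(-nk_{t+1}^{-41}).
\]

Expand the polynomial $F$ around $0$ with a remainder of order $r$, using \eqref{eq:der}. The number of sets $S$ with $|S|\le r$ is at most $(en/r)^r\le e^{rk/8}$.

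Consider a term with $|S|<r$, evaluated at $\vartheta=0$. It is at most $2^r$ times the largest probability of $E\cap G_{>t}$ when the $\xi_{t,i}$, $i\in S$, are frozen at values of norm at most $k^5$. Freezing them moves the conditional mean of the data by at most $2k^5\sqrt r$. By \eqref{eq:shift}, the term is at most $2^re^{2rk^{10}}\sqrt{F(0)}$. The remainder, which is absent if $N<r$, is bounded by Lemma~\ref{lem:cancel}. Altogether,
\[
F(\theta_t)\le\exp\big(3rk^{10}-nk_{t+1}^{-41}/2\big)+2e^{-rk/8}\le2e^{-r},
\]
where we used $r\le2nk_{t+1}^{-50}$. Since $r\ge nk_{t+1}^{-50}$, we have $4e^{-r}\le\exp(-nk_{t+1}^{-130})$, which proves $(\mathrm H_{t+1})$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:indist} and~\ref{thm:rate}}
\paragraph{Proof of Theorem~\ref{thm:indist}.} It remains to show (ii). We now know $(\mathrm H_m)$. For $t=m$ there is no restriction on the latent variables, and $r_m=1$. By \eqref{eq:der} and Lemma~\ref{lem:cancel}, moving $\theta_m$ from $0$ to $1$ changes the law of the $n$ samples by at most
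\[
2n\,e^{-k_m/4}\le2n\,e^{-(\log n)^2/4}\longrightarrow0
\]
in total variation. \qed

\paragraph{Proof of Theorem~\ref{thm:rate}.} Let $C$ be the exponent in Theorem~\ref{thm:indist}. Put $p=\min\{1,L/(3\ell^C)\}$ and $n'=\min\{n,\lceil2pn\rceil\}$. Since $L\ge1/\log n$, we have $pn\to\infty$ uniformly in $L$. Take the two families for sample size $n'$ and dilute them. With probability $p$ a sample is drawn from $P^j_H$. Otherwise $\vec x=\vec 0$ and the label is uniform.

The diluted models are logistic with the same weights. Their dimension and $|\ws|^2$ are at most $n'\ell^C\le Ln$, and $\E(\ws\cdot\vec x)^2\le p\ell^C\le L$. So they belong to $\mathcal P_{\rm logit}(n,L)$. With probability $1-o(1)$, $n$ diluted samples can be generated from $n'$ original ones. The two mixtures therefore remain at total variation distance $o(1)$.

By Theorem~\ref{thm:indist}(i), both $\mathcal A$ and $\varepsilon_\star$ are constant on each diluted family, and they differ between the families by at least $p(1/4-o(1))$. Le Cam's two-point bound gives a minimax error of at least $p(1/8-o(1))$. This is \eqref{eq:lower} after increasing $C$.

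An estimator of $\rho$ yields an estimator of $\mathcal A$ with no larger error. By \eqref{eq:brier}, an estimator of $\mathcal E$ yields one of $\mathcal A$ with additional error at most $n^{-1/2}$. The lower bound thus extends to $\rho$ and $\mathcal E$. Theorem~\ref{thm:upper}, applied with $\max(L,1)$, gives the upper bounds. \qed

\end{document}
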